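# Regret of Thompson Sampling for Matrix Factorization via Singular Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the frequentist regret of Thompson sampling under the Gaussian matrix factorization prior with $H$ factors. For almost every reward matrix of each rank $r<H$, the expected regret is $(1+o(1))\sum_e 2\log T/\gamma_e$, where the $\gamma_e$ are the suboptimality gaps. This matches the Lai–Robbins lower bound. The exceptional set cannot be removed: if $H\ge2$ and there are at least $H+4$ users, some rank-two matrix has linear regret at every learning rate. Both results rest on a general analysis of finite contextual bandits with analytic mean rewards and continuous priors. We treat the real log canonical threshold as a function of the sampling design and let $\Delta$ be its largest jump. At learning rate $\omega<1-\Delta$ the regret is logarithmic. Otherwise it is at most $T^{1-(1-\Delta)_+/\omega}$ up to logarithmic factors, and this exponent is attained for every positive rational $\Delta$.

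*Keywords:* Contextual bandit, Gibbs posterior, Matrix factorization, Real log canonical threshold, Regret, Thompson sampling

## 1 Introduction

Thompson sampling draws a parameter from the posterior and acts as if it were correct (Thompson, 1933). Its frequentist regret is well understood for standard independent priors on the arms (Agrawal and Goyal, 2012; Kaufmann et al., 2012). In applications, however, the prior usually couples the arms. A leading example is recommendation, where the matrix of mean rewards is written as $UV^\top$ with Gaussian factors (Salakhutdinov and Mnih, 2008). Kawale et al. (2015) proposed Thompson sampling for this model. Their analysis covers rank-one matrices under a discretized prior, and to our knowledge the case of Gaussian factors and general rank has remained open. Bayesian regret bounds (Russo and Van Roy, 2014) do not fill this gap, because a low-rank matrix has prior probability zero once the number of factors exceeds its rank.

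The obstacle is not specific to matrices. Gopalan et al. (2014) proved logarithmic regret for structured bandits with finitely supported priors and left continuous priors as an open problem. Gopalan and Mannor (2015) allow general priors, but assume that the posterior probability of the optimal policy stays bounded below along typical trajectories. Some condition is needed. Honda and Takemura (2014) found polynomial regret under an improper prior for unknown variances, and Hamidi and Bayati (2020) and Zhang (2022) gave examples whose regret grows rapidly with the size of the model. These results do not say what happens as $T\to\infty$ in a fixed nonlinear model with a proper smooth prior.

We address this question with singular learning theory (Watanabe, 2009). Among parameters that fit the data equally well, a posterior prefers those with the smallest real log canonical threshold (RLCT), at odds that are polynomial in the sample size. In a bandit, the data come mostly from the actions that the algorithm currently favors. The preferred parameters can therefore be wrong about the other actions and can suppress their exploration. We measure this effect by a single number $\Delta$ and bound the regret in terms of it, with an exponent that cannot be improved in general.

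We then apply the theory to matrix factorization. Aoyagi and Watanabe (2005) computed the RLCT when the whole matrix is observed, but a bandit can sample any pattern of entries at different polynomial rates. A Fourier argument shows that $\Delta=0$ for almost every matrix of each rank, without computing the individual thresholds. A further analysis of the likeliest way to miss the best item gives the exact regret constant in the overparameterized case. Finally, an explicit rank-two matrix shows that the same algorithm can fail to learn.

## 2 Preliminaries and Problem Formulation

This section describes the bandit model, the algorithm, and the thresholds that appear in our bounds.

### 2.1 Structured contextual bandits

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions, and let $E=\mathcal X\times\mathcal A$ be the set of *pairs*. Contexts are i.i.d., and $x$ has probability $q_x>0$. In round $t$ the learner sees a context and chooses an action, which determines a pair $e_t$. It then observes $Y_t=\mu_{e_t}(\theta^\star)+\varepsilon_t$ with independent standard normal noise. The true parameter $\theta^\star\in\Theta$ is fixed.

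Write $\mu_e^\star=\mu_e(\theta^\star)$ and $\delta_e(\theta)=\mu_e(\theta)-\mu^\star_e$. The gap of $e=(x,a)$ and the expected regret are
$$\gamma_e=\max_{a'}\mu^\star_{(x,a')}-\mu_e^\star,\qquad R_T=\mathbb E\sum_{t\le T}\gamma_{e_t}.$$

**Assumption 1 (Analytic model).** The means and the prior $\varphi$ satisfy one of the following.

(C) $\Theta\subset\mathbb R^d$ is a closed ball, each $\mu_e$ is real analytic near $\Theta$, and the prior density lies between two positive constants.

(G) $\Theta=\mathbb R^d$, each $\mu_e$ is a polynomial, and $\varphi$ is a nondegenerate Gaussian.

This assumption is in force throughout. Constants $c,C>0$ may depend on the model, on $\theta^\star$ and on the learning rate, and may change from line to line. Unmarked norms are Euclidean or Frobenius norms.

### 2.2 Thompson sampling with a Gibbs posterior

For a learning rate $\omega>0$, let
$$\Pi_t(d\theta)\propto\exp\Big\{-\frac\omega2\sum_{s\le t}\big(Y_s-\mu_{e_s}(\theta)\big)^2\Big\}\varphi(d\theta).$$
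In round $t+1$ the algorithm draws $\theta\sim\Pi_t$ and plays the action that is best under $\theta$ for the current context. Ties are broken in a fixed order. The choice $\omega=1$ is exact Thompson sampling. Jaiswal et al. (2023) study $\omega<1$ in ordinary multi-armed bandits.

### 2.3 Real log canonical thresholds of a design

For $S\subset E$, let $\lambda_S(\theta)$ be the local RLCT of $\sum_{e\in S}\delta_e^2$ at $\theta$. This means that, for every sufficiently small neighborhood $O$ of $\theta$,
$$\varphi\Big(O\cap\Big\{\sum_{e\in S}\delta_e^2\le 1/t\Big\}\Big)=t^{-\lambda_S(\theta)+o(1)}.$$
We set $\lambda_S(\theta)=\infty$ if the sum is positive at $\theta$.

A bandit samples different pairs at different rates, so we also need a weighted version. The vector $\beta$ below represents a design in which pair $e$ is observed about $t^{\beta_e}$ times.

**Definition 2 (RLCT jump).** For $\beta\in[0,\infty)^E$, let
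$$B_t(\beta)=\{\theta:\ |\delta_e(\theta)|\le t^{-\beta_e/2}\text{ whenever }\beta_e>0\}.$$
Define
$$\lambda(\beta)=\lim_{t\to\infty}\frac{-\log\varphi(B_t(\beta))}{\log t},\qquad \lambda^+(\beta)=\lim_{\eta\downarrow0}\lambda(\beta+\eta\mathbf 1),$$
and
$$\Delta=\sup_{\beta\in[0,1]^E}\{\lambda^+(\beta)-\lambda(\beta)\}.$$

Lemma 8 shows that these limits exist and are finite. The exponent $\lambda(\beta)$ accounts for all parameters that fit the observed pairs, whereas $\lambda^+(\beta)$ accounts only for those that are also nearly correct on the unobserved pairs. Thus $t^{\Delta}$ is, to polynomial order, the largest odds against the truth that noiseless data can produce.

## 3 Our Main Results

We begin with an upper bound that holds at every true parameter. It requires neither identifiability nor unique optimal actions.

**Theorem 3 (Regret upper bound).** If $\omega<1-\Delta$, then $R_T=O(\log T)$. Otherwise,
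$$R_T=O\big(T^{\,1-(1-\Delta)_+/\omega}\log^CT\big).$$
In particular, exact Thompson sampling has regret $O(T^{\min(\Delta,1)}\log^CT)$.

**Remark 1.** The proof bounds the random posterior normalizer by deterministic prior volumes before any singularity is resolved. Wang and Yang (2026) use a reduction of this kind for Gibbs posteriors with i.i.d. data. Here it must hold uniformly over adaptive designs, and the relevant quantity is a difference of two thresholds. The division into well-sampled and undersampled arms follows Agrawal and Goyal (2012).

The next result shows that a difference of thresholds can force large regret. It compares the truth with a parameter $\theta^\circ$ that is wrong about a single pair.

**Theorem 4 (Regret lower bound).** Let $\theta^\circ\in\Theta$ have a unique optimal action in each context, and let $S$ be its set of optimal pairs. Suppose that $\mu(\theta^\circ)$ and $\mu^\star$ differ only at one pair $e_0\notin S$. Let $e_1\in S$ have the same context as $e_0$, and suppose that $\mu^\star_{e_0}>\mu^\star_{e_1}$. Put $z=\mu_{e_0}(\theta^\circ)$ and $\Theta_+=\{\mu_{e_0}\ge\mu_{e_1}\}$. If, for some $\alpha\ge0$,
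$$F:=\inf_{\theta\in\Theta_+}\Big\{\lambda_S(\theta)+\frac\alpha2\big(\mu_{e_0}(\theta)-z\big)^2\Big\}>1+\lambda_S(\theta^\circ),\tag{1}$$
then
$$R_T\ge T^{\,1-\alpha(\mu_{e_0}^\star-z)^2/(2\omega)-o(1)}.$$
If (1) holds with $\alpha=0$, then $\liminf_T R_T/T>0$ for every $\omega>0$.

**Remark 2.** Tempering weakens the effect of unlucky rewards, and by Theorem 3 it restores logarithmic regret whenever $\Delta<1$. It does not change the exponent of a prior volume. When (1) holds with $\alpha=0$, volume alone makes the probabilities of trying $e_0$ summable, so no fixed learning rate helps.

## 4 Applications to Concrete Examples

We first treat matrix factorization and then show that Theorem 3 is tight.

### 4.1 Matrix factorization

There are $d_1$ users, who serve as contexts, and $d_2\ge2$ items, which serve as actions. The parameter is $\theta=(U,V)\in\mathbb R^{d_1\times H}\times\mathbb R^{d_2\times H}$, with independent standard normal entries under the prior. Writing $u_i$ and $v_j$ for the rows, the mean rewards are $\mu_{ij}(\theta)=u_i^\top v_j$. The true reward matrix $M^\star$ has rank at most $H$.

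**Theorem 5 (Regret at every rank).** Let $1\le r\le\min(H,d_1,d_2)$ and $M^\star=U_\star V_\star^\top$. For Lebesgue almost every $(U_\star,V_\star)\in\mathbb R^{d_1\times r}\times\mathbb R^{d_2\times r}$, the following hold.

(a) $\Delta=0$. Hence $R_T=O(\log T)$ for $\omega<1$, and $R_T=O(\log^CT)$ for $\omega=1$.

(b) If $r<H$ and $\omega=1$, then
$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{e:\,\gamma_e>0}\frac2{\gamma_e}.\tag{2}$$

**Remark 3.** Changing one entry raises the rank by at most one. The argument of Lai and Robbins (1985) therefore shows that, when $r<H$, the constant in (2) is a lower bound for every algorithm with regret $T^{o(1)}$ on all matrices of rank at most $H$. It is also the constant for unrelated arms. Thus Thompson sampling meets the benchmark for its model class, but one redundant factor removes any first-order gain from low rank.

The words "almost every" cannot be deleted.

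**Theorem 6 (Linear regret at rank two).** Let $H\ge2$ and $d_1\ge H+4$. Let $M^\star$ have first row $(2,1,-1,\dots,-1)$ and all other rows equal to $(0,-1,-1,\dots,-1)$. Then $\liminf_TR_T/T>0$ for every $\omega>0$.

**Remark 4.** Every user here has a unique best item, with a gap of at least one. Six users, two items and the correctly specified rank $H=2$ suffice. Many users receive mean reward zero from item 1, and the posterior explains this by $v_1\approx0$. With positive probability, item 1 is then never shown to the user who values it.

### 4.2 A two-armed polynomial model

Take one context, positive integers $p$ and $k$, and a standard Gaussian prior on $\theta=(s,u)\in\mathbb R\times\mathbb R^p$. Let
$$\mu_1(\theta)=(s+1)^2\{(s-1)^2+|u|^{2k}\},\qquad \mu_2(\theta)=s,\qquad\theta^\star=(1,0).$$

**Theorem 7 (Tightness).** In this model $\Delta=p/(4k)$, and $R_T=T^{\,1-(1-\Delta)_+/\omega+o(1)}$ for every $\omega>0$ with $\omega\ge1-\Delta$.

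In particular, every rational number in $(0,1]$ is the regret exponent of exact Thompson sampling in some well-specified two-armed model.

## 5 Discussion

For analytic models with continuous priors, the jump of the RLCT controls how long Thompson sampling can neglect an optimal action. In matrix factorization the jump vanishes at almost every matrix of each rank, including ranks that the prior does not charge. At special matrices it can stop exploration altogether.

Our results concern exact posterior draws and Gaussian noise, and their constants depend on the instance. For $r=H$ and $\omega=1$ we prove only a polylogarithmic bound. We also do not describe the exceptional matrices explicitly. Finally, Theorem 3 is the best possible exponent in terms of $\Delta$, but it need not be attained at a given instance, because the algorithm may rarely reach the worst design.

## Appendix A. Resolution of Singularities and Volume Estimates

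In both appendices, $t$ is sufficiently large and $L=\log t$. A quantity is *negligible* if it is smaller than every fixed power of $1/t$.

### A.1 Normal crossing cells

We use the following form of Hironaka's theorem (Hironaka, 1964; Watanabe, 2009, Chapter 2). Given finitely many nonzero analytic functions near a point of $\mathbb R^d$, there is a proper analytic map $g$ from a $d$-dimensional manifold onto a neighborhood of that point, with two properties. It is an isomorphism over the set where none of the functions vanishes. In suitable local coordinates around any point, $\det g'$ and the pullback of each function are monomials times nonvanishing analytic functions. For polynomials, the neighborhood can be all of $\mathbb R^d$.

Apply this to the nonzero functions among the $\delta_e$ and the differences $\mu_e-\mu_{e'}$. In case (C), include the function that defines the ball. In case (G), embed $\mathbb R^d$ in the sphere by stereographic projection and include $\chi=(1+|\theta|^2)^{-1}$. The functions $\chi$ and $\chi\theta_i$ are analytic on the sphere, so each polynomial becomes analytic after multiplication by a power of $\chi$. Lebesgue measure is a constant multiple of $\chi^{-d}$ times spherical measure.

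Use compactness and split the charts into orthants. This gives finitely many injective maps $g:(0,1]^d\to\Theta$, called *cells*, whose images cover $\Theta$ up to a null set. On each cell every difference $\mu_e-\mu_{e'}$ has constant sign, and
$$|\delta_e\circ g|\asymp u^{k_e},\qquad|\det g'|\asymp u^h,\qquad 1+|g|^2\asymp u^{-m}$$
for integer vectors $k_e$, $h$ and $m\ge0$. The map $u^mg(u)$ extends analytically to $[0,1]^d$. Call coordinate $j$ *finite* if $m_j=0$. For finite $j$ we have $k_{e,j},h_j\ge0$, and in case (C) all coordinates are finite. Pairs with $\delta_e\equiv0$ impose no constraint and are omitted in this appendix.

For a set $J$ of finite coordinates, define the Newton polyhedron program (compare Lin, 2017)
$$\lambda_{g,J}(\beta)=\min\Big\{\sum_{j\in J}(h_j+1)s_j:\ s\ge0,\ \ 2\sum_{j\in J}k_{e,j}s_j\ge\beta_e\ \text{ for all }e\Big\},$$
with value $\infty$ if it is infeasible. It is feasible exactly when every $e$ in the support of $\beta$ has $k_{e,j}>0$ for some $j\in J$. Where finite, the value is monotone, homogeneous and subadditive in $\beta$, and hence Lipschitz.

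For bounded feasible $\beta$, with all monomials restricted to $J$,
$$c\,t^{-\lambda_{g,J}(\beta)}\le\int_{[0,1]^J}\mathbb 1\{u^{2k_e}\le t^{-\beta_e}\ \forall e\}\,u^h\,du\le CL^d\,t^{-\lambda_{g,J}(\beta)}.\tag{3}$$
For the lower bound, the region contains the box $u_j\le t^{-s_j}$ for an optimal $s$. For the upper bound, it is contained in $\{\prod_ju_j^{h_j+1}\le t^{-\lambda_{g,J}(\beta)}\}$. Substitute $y_j=u_j^{h_j+1}$ and use that $\{\prod_j y_j\le\epsilon\}$ has volume at most $C\epsilon(1+\log(1/\epsilon))^d$.

### A.2 Global and local thresholds

**Lemma 8.** The limits in Definition 2 exist, are finite, and do not depend on the choice of prior within Assumption 1. The function $\lambda^+$ is Lipschitz and equals $\lambda$ at vectors of full support. There is a constant $C_0$ such that, uniformly in $\beta\in[0,2]^E$:

(i) the intersection of $B_t(\beta)$ with a fixed ball has volume at least $c\,t^{-\lambda(\beta)}$;

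(ii) if $t^{\beta_e}\ge L^{C_0}$ whenever $\beta_e>0$, then $\varphi(B_t(\beta))\le L^Ct^{-\lambda(\beta)}$.

**Proof.** In each cell let $J$ consist of all finite coordinates, and put $\bar\lambda=\min_g\lambda_{g,J}$. In a minimizing cell, take $u_j\le c\,t^{-s_j}$ for $j\in J$, with $s$ optimal and $c$ small, and take the other coordinates in $[1/2,1]$. This proves (i) with $\bar\lambda$ in place of $\lambda$.

For (ii), the set $\{|\theta|>L\}$ has negligible prior mass. On its complement, coordinates outside $J$ are at least $cL^{-2}$. There the Jacobian is at most $L^Cu_J^h$, and membership in $B_t(\beta)$ implies $u_J^{2k_e}\le L^Ct^{-\beta_e}$ on the support of $\beta$. If $C_0>C$, this changes $\beta$ by $O(\log L/L)$ and preserves its support. By (3), we obtain (ii) with $\bar\lambda$, up to a negligible term.

The set $B_t(\beta)$ contains a neighborhood of $\theta^\star$ in $\Theta$ of polynomially small radius. Hence $\bar\lambda$ is finite, and the two bounds give $\lambda=\bar\lambda$. Finally, $\lambda^+$ is the minimum of $\lambda_{g,J}$ over the cells that are feasible for every $\beta$. ∎

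**Lemma 9.** In the setting of Theorem 4, let $Q=\frac\alpha2(\mu_{e_0}-z)^2$. For each $\eta>0$,
$$\varphi\big(B_t(\mathbf 1_S)\cap\{|\theta-\theta^\circ|\le t^{-\eta}\}\big)\ge t^{-\lambda_S(\theta^\circ)-C\eta},$$
where $C$ does not depend on $\eta$. Moreover,
$$\int_{\Theta_+\cap B_t(\mathbf 1_S)}t^{-Q}\,d\varphi\le t^{-F+o(1)}.$$

**Proof.** Extend each cell to the points of $[0,1]^d$ where $u^m\ne0$, and put $J(u)=\{j:u_j=0\}$. Preimages of closed balls are compact. Applying (3) near each preimage of $\theta$ gives the usual formula
$$\lambda_S(\theta)=\min\{\lambda_{g,J(u)}(\mathbf 1_S):\ g(u)=\theta\}.\tag{4}$$
Choose $g$, $u$ and $s$ attaining this minimum at $\theta^\circ$. Consider the points $u'$ with $u'_j\le t^{-s_j-2\eta}$ for $j\in J(u)$ and $|u_j'-u_j|\le t^{-2\eta}$ otherwise. Their image lies in the set of the first claim and has the required mass.

For the second claim, note that $F<\infty$ because $\theta^\star\in\Theta_+$. Up to a null set, $\Theta_+$ is a union of images of cells. Discard $\{|\theta|>L\}$, fix a small $\epsilon>0$, and partition each of these cells according to $J=\{j:u_j\le t^{-\epsilon}\}$. The set $J$ contains only finite coordinates.

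On such a piece, the constraints give $u_J^{2k_e}\le t^{C\epsilon-1}$ for $e\in S$. By (3), the part of the piece lying in $B_t(\mathbf 1_S)$ is empty or has mass at most $t^{-\lambda_{g,J}(\mathbf 1_S)+C\epsilon}$. Let $u^0$ be $u$ with its $J$-coordinates set to zero. Then $g(u^0)\in\Theta_+$, and $|Q(g(u))-Q(g(u^0))|\le L^Ct^{-\epsilon}$. By (4), $\lambda_{g,J}(\mathbf 1_S)+Q(g(u^0))\ge F$. Each piece therefore contributes at most $t^{-F+C\epsilon}$. Let $\epsilon\downarrow0$. ∎

### A.3 Uniformity in families

The next lemma is a volume form of the standard fact that a resolution restricts to the generic members of a family. See Demailly and Kollár (2001) for the complex setting.

**Lemma 10.** Let $G_e(w,\theta)$, $e\in E$, be nonzero polynomials. For $y\in(0,\infty]^E$, put
$$v_R(w,y)=\operatorname{vol}\{\theta:\ |\theta|\le R,\ |G_e(w,\theta)|\le y_e\ \forall e\}.$$
For almost every $w_0$ and every $R$, there are a neighborhood $O$ of $w_0$ and a constant $C$ such that
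$$v_R(w,y)\le C\,v_{R+1}(w',Cy)\qquad\text{for all }w,w'\in O\text{ and all }y.$$

**Proof.** Let $g$ resolve the $G_e$ jointly in $(w,\theta)$, and cover its domain by countably many normal crossing charts. Restrict the $w$-component of $g$ to each coordinate subspace of each chart. By Sard's theorem, almost every $w_0$ is a regular value of all these restrictions.

At a point above such a $w_0$, the functions $w$ and the vanishing coordinates can be completed to a coordinate system $(w,u)$. In this system $g(w,u)=(w,g_w(u))$, and
$$|G_e\circ g|\asymp|u^{k_e}|,\qquad|\det g_w'|\asymp|u^h|$$
uniformly in $w$. Each $g_w$ is injective off the coordinate hyperplanes.

By properness, finitely many such product neighborhoods cover $g^{-1}(O\times\{|\theta|\le R\})$ when $O$ is small. They can be chosen to map into $\{|\theta|<R+1\}$. The sum over them of $\int\mathbb 1\{|u^{k_e}|\le Cy_e\ \forall e\}|u^h|\,du$ does not depend on $w$. Up to constants, it lies between the two sides of the claim. ∎

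## Appendix B. Proof of the Main Results

### B.1 Auxiliary lemmas

Generate the noise in advance, so that the $i$th play of $e$ receives noise $\varepsilon_{e,i}$. Let $\xi_e(n)=n^{-1/2}\sum_{i\le n}\varepsilon_{e,i}$, with $\xi_e(0)=0$. Let $N_e(t)$ count the plays of $e$ in the first $t$ rounds. Operations on vectors indexed by $E$ are coordinatewise, with $0/0=0$.

When the count vector is $N$, the posterior is $\Pi^N=W_N\varphi/Z_N$, where
$$\rho_N(\theta)=\sqrt N\,\delta(\theta)-\xi(N),\qquad W_N=e^{-\omega|\rho_N|^2/2},\qquad Z_N=\int W_N\,d\varphi.$$
For $n\le N$, put $b(n,N)=\xi(n)-\sqrt{n/N}\,\xi(N)$. Then
$$\rho_n=\sqrt{n/N}\,\rho_N-b(n,N).\tag{5}$$
Define
$$\Xi_t^2=\max_{0\le n\le N\le t\mathbf 1}\big\{|\xi(N)|^2+|b(n,N)|^2\big\}.$$
Let $\gamma$ be the smallest nonzero difference between two true means in the same context. If there is none, the regret is zero. A draw with $|\delta(\theta)|_\infty<\gamma/2$ selects an optimal action in every context.

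**Lemma 11.** For $0\le y\le4L$, we have $\mathbb P(\Xi_t^2>2y)\le L^Ce^{-y}$.

**Proof.** Split $\{1,\dots,t\}$ into $O(L^5)$ geometric blocks of ratio $1+L^{-4}$. By the Gaussian maximal inequality, outside an event of probability $CL^5e^{-L^2/8}$, each $\xi_e$ is $O(L)$ and varies by $O(1/L)$ on each block. Rounding $n$ and $N$ down to the first integers of their blocks then changes $(\xi(N),b(n,N))$ by $O(1/L)$.

For fixed $n\le N$, this vector has independent centered Gaussian coordinates with variances at most one. A $\chi^2_{2|E|}$ tail bound and a union bound over $L^C$ choices finish the proof. ∎

**Lemma 12.** There is a constant $C_1$ such that the following holds on $\{\Xi_t^2\le8L\}$ for all $N\le t\mathbf 1$. Define $\beta$ by $t^{\beta_e}=\max(N_e,1)$, and let $\mathcal C_N=\{\theta:\sqrt{N_e}|\delta_e|\le C_1\sqrt L\ \forall e\}$. Then
$$\int_{\{|\delta|_\infty\le1/L\}}W_N\,d\varphi\ge L^{-C}t^{-\lambda^+(\beta)}e^{-\omega|\xi(N)|^2/2},\tag{6}$$
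$$\Pi^N(\mathcal C_N)\ge1-t^{-3},\tag{7}$$
$$\varphi(\mathcal C_N)\le L^Ct^{\Delta-\lambda^+(\beta)}.\tag{8}$$

**Proof.** Let $t^{\beta_e'}=L^2\max(N_e,1)$. On $B_t(\beta')$ we have $|\delta_e|\le 1/L$ and $\sqrt{N_e}|\delta_e|\le1/L$, so $|\rho_N|^2\le|\xi(N)|^2+1$. Lemma 8(i) and the Lipschitz property of $\lambda^+$ give (6).

In particular, $Z_N\ge t^{-C}$. Outside $\mathcal C_N$ we have $|\rho_N|\ge(C_1-\sqrt8)\sqrt L$. This gives (7) for large $C_1$.

Set $t^{\beta''_e}=N_e/L^2$ if $N_e\ge L^{C_0+2}$, and set $\beta_e''=0$ otherwise. Then $\mathcal C_N\subset B_t(\beta'')$, and
$$\lambda(\beta'')\ge\lambda^+(\beta'')-\Delta\ge\lambda^+(\beta)-\Delta-C\log L/L.$$
Lemma 8(ii) gives (8). ∎

**Lemma 13.** With probability $1-O(t^{-2})$, we have $\Xi_t^2\le8L$ and both of the following.

(P1) In the first $t+1$ rounds, a pair is not played if it and a strictly better pair of the same context each already have at least $5C_1^2L/\gamma^2$ plays.

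(P2) Let $x\in\mathcal X$, $A\subset\mathcal A$ and $s_0\le t$. Suppose that in each of the first $s_0$ rounds the posterior gives probability at least $L^3/s_0$ to selecting an action of $A$ in context $x$. Then some $(x,a)$ with $a\in A$ has at least $L^2$ plays after round $s_0$.

**Proof.** Use Lemma 11 and condition on the noise. By (7), all $t+1$ draws lie in the current set $\mathcal C_N$, except with probability $O(t^{-2})$. This implies (P1).

Let $I_s$ indicate a play in $\{x\}\times A$ in round $s$, and let $p_s$ be its conditional probability. The process $\exp\sum_s\{(1-e^{-1})p_s-I_s\}$ is a supermartingale. Each instance of (P2) therefore fails with probability at most $\exp(|\mathcal A|L^2-q_xL^3/2)$, and there are $O(t)$ instances. ∎

Let $\mathcal U_t$ be the event that, in some context, no optimal pair has $L^2$ plays after round $t$.

### B.2 Proof of Theorem 3

On $\{\Xi_t^2\le8L\}$, (7) gives $Z_N\le2\varphi(\mathcal C_N)$. By (6) and (8), the posterior probability of selecting optimal actions is then at least
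$$L^{-C}t^{-\Delta}e^{-\omega\Xi_t^2/2}$$
in each of the first $t$ rounds. If this is at least $L^3/t$, then (P2) excludes $\mathcal U_t$. Lemmas 11 and 13 give
$$\mathbb P(\mathcal U_t)\le Ct^{-2}+L^Ct^{-(1-\Delta)_+/\omega}.$$

Outside $\mathcal U_t$, (P1) allows a suboptimal pair to be played in round $t+1$ only if it has $O(\log t)$ previous plays. Consequently,
$$R_T\le C\log T+C\sum_{t\le T}\mathbb P(\mathcal U_t).$$
Summing proves the theorem. ∎

### B.3 Proof of Theorem 4

We show that $e_0$ is rarely played when the data come from $\theta^\circ$. We then change measure, as in Lai and Robbins (1985) and Fan and Glynn (2021).

**Step 1: the posterior at a barrier.** Let $\mathbb P^\circ$ be the law under $\theta^\circ$. In this step, define $\delta_e$ and $W_N$ relative to $\theta^\circ$. This changes only $\delta_{e_0}$. For $e\notin S$, set the barriers
$$\bar N_{e_0}(t)=\lfloor\alpha L/\omega\rfloor,\qquad\bar N_e(t)=\lfloor L^2\rfloor\quad(e\ne e_0).$$
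Condition on noise arrays and a context sequence that satisfy the law of the iterated logarithm and the law of large numbers. Consider any count vector $N$ at time $t$ that is consistent with the contexts and respects the barriers. Then $|\xi(N)|^2=O(\log L)$, and $N_e\ge ct$ for $e\in S$.

Fix a small $\eta>0$. On the first set in Lemma 9 we have $\sum_eN_e\delta_e^2=O(1)$. Hence
$$Z_N\ge t^{-\lambda_S(\theta^\circ)-C\eta-o(1)}.$$
The inequality $(a-\xi)^2\ge(1-\eta)a^2-\xi^2/\eta$ gives
$$W_N\le t^{o(1)}\exp\Big\{-\frac{\omega(1-\eta)}2\sum_eN_e\delta_e^2\Big\}.$$

Suppose that a pair $e\notin S\cup\{e_0\}$ is at its barrier. A draw that selects it has an error of constant size either at $e$ or at the pair of $S$ with the same context. Such draws have negligible posterior mass.

Suppose that $e_0$ is at its barrier, and put $t'=t^{1-2\eta}$. The weight $W_N$ is negligible outside $B_{t'}(\mathbf 1_S)$ and is at most $t^{o(1)}(t')^{-Q}$ inside it. Every draw that selects $e_0$ lies in $\Theta_+$. By Lemma 9, these draws have posterior mass at most
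$$t^{-(1-2\eta)F+\lambda_S(\theta^\circ)+C\eta+o(1)}.$$
By (1), this is at most $t^{-1-\kappa}$ for some $\kappa>0$ when $\eta$ is small.

**Step 2: no barrier is crossed.** By Step 1, the conditional probability that a barrier is first crossed in round $t+1$ is at most $|E|t^{-1-\kappa}$ for all large $t$. Choose $t_0$, depending on the noise and contexts, so that these bounds hold for $t\ge t_0$ and sum to at most $1/2$.

Every neighborhood of $\theta^\circ$ has positive posterior mass. The first $t_0$ plays therefore all lie in $S$ with positive probability. Averaging over the noise and contexts gives
$$p_0:=\mathbb P^\circ\big(N_{e_0}(t)\le\bar N_{e_0}(t)\text{ for all }t\big)>0.$$

**Step 3: change of measure.** Put $n=\bar N_{e_0}(T)$ and $a=\mu^\star_{e_0}-z$. The event $\{N_{e_0}(T)\le n\}$ depends on the rewards of $e_0$ only through the first $n$. Their likelihood ratio is $\exp\{-na^2/2+a\sqrt n\,\xi_{e_0}(n)\}$, and $\xi_{e_0}(n)$ is standard normal under $\mathbb P^\circ$ when $n\ge1$. Thus
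$$\mathbb P\big(N_{e_0}(T)\le n\big)\ge\tfrac12p_0\exp\{-na^2/2-C\sqrt n\}.$$
Under $\theta^\star$, the pair $e_0$ is the only optimal pair of its context. That context occurs at least $cT$ times except with exponentially small probability. This proves the polynomial lower bound. If $\alpha=0$, then $n=0$ and the bound is linear. ∎

### B.4 Proof of Theorem 5(a)

Write $w=(U_\star,V_\star)$ and $G(w,\theta)=UV^\top-U_\star V_\star^\top$. Fix $w_0$ outside the null set of Lemma 10. All thresholds below refer to the truth $w_0$. For $\beta\in[0,1]^E$ and $\eta\in(0,1)$, we prove
$$\lambda(\beta+\eta\mathbf 1)\le\lambda(\beta)+C\eta,\tag{9}$$
where $C$ depends only on the dimensions. This implies $\Delta=0$. Put $s=t^{-\eta}$.

**Step 1: averaging over the truth.** Let $\Gamma$ be a $d_1\times d_2$ matrix of independent centered Gaussians. Its entry $e$ has variance $t^{\beta_e}$ if $\beta_e>0$, and is zero otherwise. Define
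$$k_t(X)=\mathbb E\,e^{i\langle\Gamma,X\rangle}=\exp\Big\{-\frac12\sum_{e:\,\beta_e>0}t^{\beta_e}X_e^2\Big\},\qquad I(w)=\int k_t(G(w,\theta))\,\varphi(d\theta).$$
Choose $R\ge|w_0|+2$ large enough for Lemma 8(i). Take $O$ from Lemma 10, with diameter less than one. The two lemmas give $I(w)\ge c\,t^{-\lambda(\beta)}$ for all $w\in O$.

Let $O_1$ and $O_2$ be balls of a common radius $\epsilon<1$ around the two components of $w_0$. Choose $\epsilon$ so that the concentric enlargements satisfy $3O_1\times3O_2\subset O$. Let $\psi=\psi_1\psi_2$ be a product of smooth probability densities supported in $O_1$ and $O_2$. Put
$$D=\det(\mathrm{Id}+\Gamma^\top\Gamma)^{1/2},\qquad\widehat\psi(\Gamma)=\int\psi(w)e^{-i\langle\Gamma,U_\star V_\star^\top\rangle}dw.$$
For independent standard Gaussian vectors $u$ and $v$, we have $\mathbb E_{u,v}e^{iu^\top\Gamma v}=D^{-1}$. Therefore
$$c\,t^{-\lambda(\beta)}\le\int I\psi\,dw=\mathbb E\big[D^{-H}\widehat\psi(\Gamma)\big].\tag{10}$$

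**Step 2: removing the oscillation.** Define
$$a_1=\operatorname{vol}\{U_\star\in2O_1:|\Gamma^\top U_\star|\le2/s\},\qquad a_2=\operatorname{vol}\{V_\star\in2O_2:|\Gamma V_\star|\le2/s\}.$$
We claim that, uniformly in $\Gamma$,
$$D^{-r}|\widehat\psi(\Gamma)|\le Ca_1a_2+\text{negligible}.\tag{11}$$

Integrate first over $V_\star$. The Fourier transform of $\psi_2$ decays faster than every power, so $|\widehat\psi|\le Ca_1+\text{negligible}$. If no $V_\star\in O_2$ satisfies $|\Gamma V_\star|\le1/s$, then integrating first over $U_\star$ shows that $\widehat\psi$ is itself negligible. Otherwise, the set defining $a_2$ contains a translate of the ellipsoid
$$\{Y\in\mathbb R^{d_2\times r}:|Y|^2+|\Gamma Y|^2<\epsilon^2\},$$
whose volume is $cD^{-r}$. This proves (11) in both cases.

Let $A,B,U',V'$ be independent standard Gaussian matrices of sizes $d_1\times r$, $d_2\times r$, $d_1\times(H-r)$ and $d_2\times(H-r)$. Put
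$$X=s\,(U_\star B^\top+AV_\star^\top)+U'V'^\top.$$
Gaussian integration gives
$$\mathbb E\,k_t(X)=\mathbb E\Big[D^{-(H-r)}\exp\Big\{-\frac{s^2}2\big(|\Gamma^\top U_\star|^2+|\Gamma V_\star|^2\big)\Big\}\Big].$$
The integral of the last exponential over $2O_1\times2O_2$ is at least $e^{-4}a_1a_2$. Combining (10) and (11), we obtain
$$c\,t^{-\lambda(\beta)}\le\int_{2O_1\times2O_2}\mathbb E\,k_t(X)\,dw.\tag{12}$$

**Step 3: transporting volume toward the truth.** Let $\mathcal E$ be the set of $(w,A,B,U',V')$ such that $w\in2O_1\times2O_2$, the other four matrices have norms at most $L$, and $|X_e|\le Lt^{-\beta_e/2}$ whenever $\beta_e>0$. The complement of $\mathcal E$ contributes negligibly to (12). Hence $\operatorname{vol}(\mathcal E)\ge c\,t^{-\lambda(\beta)}$. On $\mathcal E$ we have $|X_e|\le CL^2t^{-\beta_e/2}$ for all $e$, including those with $\beta_e=0$.

Apply the invertible linear map
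$$\widetilde w=(U_\star,\ V_\star-s^3B),\qquad\theta=\big([\,U_\star+s^3A,\ sU'\,],\ [\,V_\star,\ sV'\,]\big).$$
Its Jacobian is a fixed power of $s$, and direct expansion gives $G(\widetilde w,\theta)=s^2X$. On the image of $\mathcal E$ we have $\widetilde w\in O$, $|\theta|\le R$, and $|G_e|\le y_e:=s\,t^{-\beta_e/2}$ for all $e$. By Lemma 10,
$$c\,s^Ct^{-\lambda(\beta)}\le\int_Ov_R(\widetilde w,y)\,d\widetilde w\le C\,v_{R+1}(w_0,Cy)\le C\varphi\big(B_t(\beta+\eta\mathbf 1)\big).$$
This proves (9). The regret bounds follow from Theorem 3. ∎

### B.5 An auxiliary lemma for Theorem 5(b)

In this subsection and the next, $\omega=1$ and $\Delta=0$. After removing another null set, we may assume that the entries within each row of $M^\star$ are distinct and that $m_0=\min_e|M^\star_e|>0$. Call a count vector *$K$-sparse* if each row has at most one count larger than $K$.

**Lemma 14.** There is a constant $C_2$ such that the following holds on $\{\Xi_t^2\le8L\}$. Let $K\ge L^2$, and let $n\le t\mathbf 1$ be $K$-sparse. Suppose that $|\theta'|^2\le\log K$, that $W_n(\theta')\ge t^{-2}$, and that $|\mu_e(\theta')|\ge m_0/2$ whenever $n_e>K$. Then
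$$\Pi^n\{|\mu(\theta)-\mu(\theta')|_\infty\le1/L\}\ge K^{-C_2}W_n(\theta').$$

**Proof.** Call $e$ *heavy* if $n_e>K$, and let $P=\prod_{e\text{ heavy}}n_e^{-1/2}$. Under the prior and given $V$, the heavy entries are independent centered Gaussians. The set $\mathcal C_n$ confines each of them to an interval of length $2C_1\sqrt{L/n_e}$ at distance at least $m_0/2$ from zero. Every centered Gaussian density is at most $2/m_0$ on such an interval. Hence
$$Z_n\le2\varphi(\mathcal C_n)\le K^CP.$$

Now consider the set where
$$|\mu_e(\theta)-\mu_e(\theta')|\le\frac1{L\sqrt{\max(n_e,1)}}\qquad\text{for all }e.$$
On this set $W_n\ge cW_n(\theta')$, because $|\rho_n(\theta')|\le2\sqrt L$. It remains to show that its prior mass is at least $K^{-C}P$.

Let $u_i'$ and $v_j'$ be the rows of $\theta'$, and put $\tau=K^{-3}$. Restrict to $|v_j-v_j'|\le\tau^2$ and $|u_i-u_i'|\le\tau$. Here the prior density is at least $K^{-C}$, and all constraints for non-heavy entries hold.

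For a heavy entry $e=(i,j)$, we have $c/\sqrt{\log K}\le|v_j|\le K$. The hyperplane $\{u:u^\top v_j=\mu_e(\theta')\}$ therefore passes within $C\tau^2\log K\le\tau/2$ of $u_i'$. The permitted values of $u_i$ have volume at least
$$c\,\tau^{H-1}\min\{\tau,\ K^{-2}n_e^{-1/2}\}\ge K^{-C}n_e^{-1/2}.$$
Multiply over the rows and integrate over $V$. ∎

### B.6 Proof of Theorem 5(b)

The main task is to prove that $\sum_t\mathbb P(\mathcal U_t)<\infty$. We first show that undersampling requires data that look typical for some other parameter. Such data produce a sparse design. At a sparse design, the redundant factor supplies enough posterior mass to resume exploration.

Put $\Lambda=e^{\kappa\sqrt L}$, where the constant $\kappa>0$ is chosen in Step 3. Work on the event where (P1) and (P2) hold and
$$\Xi_t^2\le2L+2\log\Lambda.\tag{13}$$
Its complement has probability at most $L^C/(t\Lambda)+O(t^{-2})$, which is summable. Suppose, for a contradiction, that $\mathcal U_t$ also occurs.

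**Step 1: a parameter that explains the history.** By (P2), at some time before $t$ the count vector $N$ satisfies
$$\Pi^N\{|\delta|_\infty<\gamma/2\}<L^3/t.\tag{14}$$
Let $\theta'$ maximize $W_N(\theta)e^{-|\theta|^2/4}$. Apply (7), and apply (8) to the centered Gaussian prior with variance two. Since $\Delta=0$,
$$Z_N\le L^Ct^{-\lambda^+(\beta)}W_N(\theta')e^{-|\theta'|^2/4},$$
with $\beta$ as in Lemma 12. Together with (6) and (14), this gives
$$\tfrac12|\rho_N(\theta')|^2+\tfrac14|\theta'|^2\le\tfrac12|\xi(N)|^2-L+C\log L.$$
In particular, $|\xi(N)|^2\ge L$. By (13), every $n\le N$ satisfies
$$\tfrac12|\rho_N(\theta')|^2+\tfrac14|\theta'|^2+\tfrac12|b(n,N)|^2\le2\log\Lambda.$$
Using (5), we conclude that
$$|\theta'|^2\le8\log\Lambda,\qquad W_n(\theta')\ge\Lambda^{-4}\quad\text{for all }n\le N.\tag{15}$$
We also have
$$|\delta_e(\theta')|=O(L^{-1/2})\quad\text{whenever }N_e\ge L^2.\tag{16}$$

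**Step 2: the design is sparse.** Put $p=C_2+3$. Among the values $K=\Lambda^{8p^j}$ with $0\le j\le|E|$, there is one such that no $N_e$ lies in $(K,K^p]$. We claim that $N$ is $K$-sparse.

Otherwise some row $i$ contains entries $e_1,e_2$ with $\mu^\star_{e_1}<\mu^\star_{e_2}$ and $N_{e_1},N_{e_2}>K^p$. Let $s_0=\lfloor K^p\rfloor$. This round precedes the time of (14).

Every count vector in the first $s_0$ rounds is $K$-sparse. Indeed, suppose that two counts in some row exceeded $K$ during these rounds. By (P1), the worse entry would not be played again. Its count in $N$ would then lie in $(K,K^p]$, which is impossible.

By (15) and (16), Lemma 14 applies to $\theta'$ in each of these rounds. It gives mass at least $K^{-C_2-1}\ge L^3/s_0$ to draws whose means are within $1/L$ of $\mu(\theta')$. In row $i$, these draws select entries $e$ with $\mu_e(\theta')\ge\mu_{e_2}(\theta')-2/L$. By (P2), one such $e$ has $L^2$ plays after round $s_0$. By (16), it satisfies $\mu_e^\star>\mu^\star_{e_1}$. Now (P1) gives $N_{e_1}\le\max(s_0,L^2+1)\le K^p$, a contradiction. The claim follows.

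**Step 3: using the redundant factor.** Choose $e$ with $\xi_e(N_e)^2\ge L/|E|$, and put $h_0=\min(\gamma,m_0)/4$. Change entry $e$ of $M^\star$ by $h_0\operatorname{sign}(\xi_e(N_e))/\sqrt{N_e}$. Since $r<H$, the new matrix equals $\mu(\theta'')$ for some $\theta''$ of bounded norm. By (13),
$$W_N(\theta'')=\exp\Big\{-\tfrac12|\xi(N)|^2+h_0|\xi_e(N_e)|-\tfrac12h_0^2\Big\}\ge\frac{c\,e^{h_0\sqrt{L/|E|}}}{t\Lambda}.$$
Applying Lemma 14 to $N$ and $\theta''$ gives
$$\Pi^N\{|\delta|_\infty<\gamma/2\}\ge\frac ct\exp\Big\{\Big(\frac{h_0}{\sqrt{|E|}}-\kappa\big(1+8C_2p^{|E|}\big)\Big)\sqrt L\Big\}.$$
Choose $\kappa$ so small that the coefficient of $\sqrt L$ is positive. This contradicts (14) for large $t$. Hence $\sum_t\mathbb P(\mathcal U_t)<\infty$.

**Step 4: the upper bound in (2).** Fix a suboptimal $e$ and $0<\epsilon<\min(1,\gamma_e/2)$. The expected number of plays of $e$ made while $|\xi_e(N_e)|>\epsilon\sqrt{N_e}$ is at most $\sum_n2\exp(-n\epsilon^2/2)<\infty$. Rounds $t+1$ for which $\mathcal U_t$ occurs or $\Xi_t^2>8L$ also contribute $O(1)$ in expectation.

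In any other round, suppose that $N_e\ge2(1+\epsilon)L/(\gamma_e-2\epsilon)^2$. A draw in $\mathcal C_N$ that selects $e$ has $\delta_e\ge\gamma_e-\epsilon$, and therefore $W_N\le t^{-1-\epsilon}$. By Lemma 12, the posterior probability of selecting $e$ is at most
$$t^{-3}+L^C\exp(\Xi_t^2/2)\,t^{-1-\epsilon}.$$
Lemma 11 gives $\mathbb E[\exp(\Xi_t^2/2);\,\Xi_t^2\le8L]\le L^C$, so these probabilities have summable expectations. Thus
$$\mathbb EN_e(T)\le\frac{2(1+\epsilon)\log T}{(\gamma_e-2\epsilon)^2}+O(1).$$

**Step 5: the lower bound in (2).** Take $t=T$. With probability tending to one, (P2) holds, $\Xi_T^2\le\sqrt L$, and every suboptimal count is at most $L^2$. The last statement follows from Step 4 and Markov's inequality. On this event, all count vectors up to time $T$ are $L^2$-sparse.

Suppose also that $N_e(T)\le2(1-\epsilon)L/(\gamma_e+\epsilon)^2$. Let $\theta''$ be a fixed factorization of $M^\star$ with entry $e$ increased by $\gamma_e+\epsilon$. Then $W_n(\theta'')\ge T^{-1+\epsilon-o(1)}$ for the count vector $n$ of every round. By Lemma 14, the posterior always selects $e$ in its row with probability at least $L^3/T$. Property (P2) gives $N_e(T)\ge L^2$, a contradiction. Therefore
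$$\mathbb EN_e(T)\ge(1-o(1))\frac{2(1-\epsilon)\log T}{(\gamma_e+\epsilon)^2}.$$
Multiply both bounds by $\gamma_e$, sum over the suboptimal entries, and let $\epsilon\downarrow0$. ∎

### B.7 Proof of Theorem 6

The matrix has rank two. Factor it with $H$ columns, and obtain $\theta^\circ$ by replacing $v_1$ with zero. This changes only the entry $e_0=(1,1)$. The optimal pairs of $\theta^\circ$ are
$$S=\{(1,2)\}\cup\{(i,1):i\ge2\}.$$

Near $\theta^\circ$, all the constraints $|\delta_{i1}|\le t^{-1/2}$ with $i\ge2$ hold when $|v_1|\le ct^{-1/2}$. The remaining function, $u_1^\top v_2-1$, has nonzero gradient and does not involve $v_1$. Hence $\lambda_S(\theta^\circ)\le(H+1)/2$.

If $\theta\in\Theta_+$ and $\lambda_S(\theta)<\infty$, then $u_1^\top v_1\ge u_1^\top v_2=1$. Thus $v_1$ and $v_2$ are nonzero. Each of the $d_1$ functions indexed by $S$ then has a nonzero derivative in its own user vector, so their gradients are independent. Hence $\lambda_S(\theta)=d_1/2$.

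Since $(d_1-H-1)/2\ge3/2$, condition (1) holds with $\alpha=0$. ∎

### B.8 Proof of Theorem 7

The zero set of $\delta_1=\mu_1$ consists of the hyperplane $s=-1$ and the point $\theta^\star$. Near the hyperplane, the condition $|\mu_1|\le t^{-1/2}$ amounts to $|s+1|\lesssim t^{-1/4}$. Near $\theta^\star$, it amounts to $|s-1|\lesssim t^{-1/4}$ and $|u|\lesssim t^{-1/(4k)}$. The local thresholds are therefore $1/4$ and $1/4+p/(4k)$.

Any positive weight on arm 2 excludes the hyperplane. The jump at $(\beta_1,0)$ is thus $\beta_1p/(4k)$. At $(0,\beta_2)$, both $\lambda$ and $\lambda^+$ equal $\beta_2/2$. There is no jump at vectors of full support. Hence $\Delta=p/(4k)$, and Theorem 3 gives the upper bound.

For the lower bound, apply Theorem 4 with $\theta^\circ=(-1,0)$, $S=\{1\}$ and $e_0=2$. The only point of $\Theta_+$ with a finite threshold is $\theta^\star$, so (1) reads $\Delta+2\alpha>1$. The resulting exponent is $1-2\alpha/\omega$. Let $2\alpha$ decrease to $(1-\Delta)_+$. ∎
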